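\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Moderate deviations with unit roots]
{A sharp threshold for moderate deviations of Markov chains with unit roots and sublinear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n=AX_{n-1}+g(X_{n-1})+\xi_n$, where $A$ has spectral radius one, its largest Jordan block on the unit circle has size $k$, and $|g(x)|\le m(1+|x|)^\theta$. Suppose that the i.i.d.\ noise is centered and that its logarithmic tail is of order $-r^p$ in every direction, with $p\ge1$ and $0\le\theta<1/p$. For $\frac12<\alpha<1$, we prove that $g$ can be chosen so that $n^{-\alpha}\sum_{i=1}^nH(X_{i-1})$ obeys the moderate deviation principle for all centered Lipschitz $H$ if and only if
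$$
\alpha<\frac{k+1-\theta}{2k+1-\theta-kp\theta}.
$$
For bounded $g$ the threshold is $(k+1)/(2k+1)$. One Lipschitz $g$ serves the whole range and makes the chain exponentially ergodic in the Wasserstein distance. The noise need not have a density.
\end{abstract}

\maketitle

\section{Introduction and discussion}

Let $(\xi_n)_{n\ge1}$ be i.i.d.\ random vectors in $\R^d$, $A$ a real $d\times d$ matrix, and $g:\R^d\to\R^d$ a Borel function, called the feedback. Consider the Markov chain
\begin{equation}\label{chain}
X_n=AX_{n-1}+g(X_{n-1})+\xi_n,\qquad X_0=x,
\end{equation}
with transition operator $P$. For $H:\R^d\to\R^{d'}$ and $\frac12<\alpha<1$, put
$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}).
$$
We say that $(S^\alpha_n)$ obeys the moderate deviation principle (MDP) if it satisfies the large deviation principle with speed $n^{2\alpha-1}$ and rate function
$$
I_B(y)=\sup_\lambda\big\{\langle\lambda,y\rangle-\tfrac12\langle\lambda,B\lambda\rangle\big\}
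$$
for some nonnegative definite matrix $B$, possibly singular. If $\mu$ is the invariant law and $H$ is centered, that is $\mu(H)=0$, the expected matrix is
\begin{equation}\label{B}
B(H)=\mu(HH^*)+\sum_{n\ge1}\mu\big(H(P^nH)^*+(P^nH)H^*\big).
\end{equation}
Here $^*$ denotes transposition, and $|\cdot|$ will be the Euclidean norm.

Delyon, Juditsky and Liptser \cite{DJL} proved the MDP for every $\alpha\in(\frac12,1)$ and every centered Lipschitz $H$ when $g=0$, the spectrum of $A$ is in the open unit disc, and the noise has an exponential moment. They have a parallel theorem for nonlinear contractions. Their closing ``exotic example'' lies on the unit circle: $d=1$, $A=1$ and $g(x)=-m\sign x$. For centered noise and large $m$ they again obtain every $\alpha<1$, but only for the summand $H=\sign$.

This raises a question. How much of their linear theorem survives on the closed unit disc, if one may add the best possible feedback of a given size? A linear feedback simply moves the spectrum, so we ask that
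\begin{equation}\label{growth}
|g(x)|\le m(1+|x|)^\theta,\qquad 0\le\theta<1 .
\end{equation}

We answer the question for centered noise whose logarithmic tail is of order $-r^p$, $p\ge1$, in every direction. If $p\theta<1$, there is an explicit $\alpha_*<1$ such that one feedback gives the MDP for all $\alpha<\alpha_*$ and all centered Lipschitz $H$, while for $\alpha\ge\alpha_*$ every feedback fails for $H(x)=|x|-\mathrm{const}$. The matrix enters only through the size of its largest Jordan block on the unit circle. With nondegenerate Gaussian noise, the full range $\alpha<1$ can be recovered exactly when $\theta\ge\frac12$. With Laplace noise it cannot be recovered for any $\theta<1$.

The closest earlier results that we know concern particular one-dimensional models. Bazhba, Blanchet, Rhee and Zwart \cite{BBRZ} found large deviations at sublinear speed for unbounded functionals of a reflected random walk. Bazhba, Blanchet, Laeven and Zwart \cite{BBLZ} did so for diffusions with a power drift. The mechanism there, one excursion of large area, is also behind our lower bound.

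Sufficient conditions for the MDP with unbounded summands are given by Douc, Guillin and Moulines \cite{DGM} for irreducible chains, and by Merlev\`ede, Peligrad and Rio \cite{MPR} for weakly dependent sequences. For scalar summands with positive asymptotic variance, exponential $\tau$-mixing and tails $\exp(-r^\gamma)$, the result of \cite{MPR} covers $\alpha<(1+\gamma)/(2+\gamma)$. With the tail exponent that we obtain for our chain, this is the optimal range if $\theta=0$ and a smaller one if $\theta>0$.

Stabilization by bounded feedback is a classical topic in control; see Yang, Sontag and Sussmann \cite{YSS} for the noiseless case. For noisy systems, \cite{SSW,RCMHL,GC} study boundedness of moments. The MDP needs more: the best order of the stationary tail, and exponentially fast loss of the initial condition. We must obtain the latter without irreducibility, since the noise may be discrete.

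The lower bound uses a single linear functional of the path. For the construction we start from Korobov's controllability function \cite{Kor}. To meet \eqref{growth}, the feedback has to be switched off on part of the space, and we repair the Lyapunov function there by auxiliary functions of Matrosov type (see \cite{MM}). The chain then contracts a weighted gradient norm of the kind used by Hairer and Mattingly \cite{HM}. Finally, we apply Nagaev's spectral method (see \cite{HH}, and \cite{KM} for multiplicative drift conditions) to a summand truncated at a level growing with $n$.

\section{Formulation of main results}

Fix $m>0$, $p\ge1$ and $0\le\theta<1$ with $p\theta\le1$.

\begin{assumption}\label{aA}
The spectral radius of $A$ is one. The largest Jordan block of $A$ with an eigenvalue of modulus one has size $k$.
\end{assumption}

Set
\begin{equation}\label{exps}
\begin{gathered}
\nu=p\theta,\qquad \gamma=\nu+\frac{1-\theta}{k},\qquad
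\beta=\frac{\gamma}{\gamma+1-\nu}=\frac{1-\theta+kp\theta}{k+1-\theta},\\
\alpha_*=\frac1{2-\beta}=\frac{k+1-\theta}{2k+1-\theta-kp\theta}.
\end{gathered}
\end{equation}
Then $\frac12<\alpha_*\le1$, and $\alpha_*=1$ exactly when $p\theta=1$.

\begin{assumption}\label{aL}
If $\theta>0$, there is $K$ such that $\Pr(\langle e,\xi_1\rangle\ge r)\ge \exp(-Kr^p)$ for all unit vectors $e$ and all $r\ge1$. If $\theta=0$, we only require $\Pr(\langle e,\xi_1\rangle>m)>0$ for all unit vectors $e$.
\end{assumption}

\begin{theorem}\label{lower}
Let Assumptions \ref{aA} and \ref{aL} hold. Take any Borel $g$ satisfying \eqref{growth}, any initial point, and $H(x)=|x|-a$ with any $a\in\R$. If $\liminf_n\Pr(S^\alpha_n\ge-y_0)>0$ for some $y_0\ge0$, then
\begin{equation}\label{low}
\liminf_{n\to\infty}\frac1{n^{\alpha\beta}}\log\Pr(S^\alpha_n\ge y)\ge-C(y+y_0)^\beta,\qquad y>0,
\end{equation}
where $C$ depends only on $A,m,\theta,p$ and the law of $\xi_1$.

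Whether or not such $y_0$ exists, the MDP fails for every $\alpha\in[\alpha_*,1)$. For $\alpha\in(\alpha_*,1)$ the family $(S_n^\alpha)$ is not even exponentially tight at speed $n^{2\alpha-1}$.
\end{theorem}

\begin{assumption}\label{aU}
$E\xi_1=0$, and $E\exp(\delta|\xi_1|^p)<\infty$ for some $\delta>0$.
\end{assumption}

\begin{theorem}\label{upper}
Under Assumptions \ref{aA} and \ref{aU}, there is a Lipschitz $g$ satisfying \eqref{growth} with the following properties.

{\rm (i)} The chain has a unique invariant law $\mu$, and $\int e^{c|x|^\gamma}\mu(dx)<\infty$ for some $c>0$. There are $\varrho_1<1$ and a locally bounded function $C(x)$ such that $|P^nH(x)-\mu(H)|\le C(x)\varrho_1^n$ for all $1$-Lipschitz $H$.

{\rm (ii)} For every centered Lipschitz $H:\R^d\to\R^{d'}$, every initial point and every $\alpha\in(\frac12,\alpha_*)$, the MDP holds with the matrix \eqref{B}.

{\rm (iii)} For the same $H$ and initial points, every $\alpha\in[\alpha_*,1)$ and every $y>0$,
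$$
\limsup_{n\to\infty}\frac1{n^{\alpha\beta}}\log\Pr(|S^\alpha_n|\ge y)<0 .
$$
\end{theorem}

Together the two theorems give the threshold.

\begin{corollary}\label{cor}
Let Assumptions \ref{aA}--\ref{aU} hold and $\frac12<\alpha<1$. A feedback satisfying \eqref{growth}, for which the chain has an invariant law with finite mean and the MDP holds for all centered Lipschitz $H$, exists if and only if $\alpha<\alpha_*$.
\end{corollary}

\begin{remark}
Under all three assumptions, take the feedback of Theorem \ref{upper} and $H(x)=|x|-\mu(|\cdot|)$. Then $-\log\Pr(S_n^\alpha\ge y)$ has exact order $n^{\alpha\beta}$ for $\alpha\in[\alpha_*,1)$ and $y>0$. We do not identify a rate function in this range.
\end{remark}

\begin{remark}
The restriction $p\theta\le1$ loses nothing. If $p\theta>1$, Theorem \ref{upper} with $1/\theta$ in place of $p$ gives the MDP for all $\alpha\in(\frac12,1)$.
\end{remark}

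Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Preliminaries}

\subsection{Three sufficient conditions}\label{scen}
Let $X_n=F(X_{n-1})+\xi_n$ with $F$ Lipschitz. Fix a norm $\|\cdot\|$ on $\R^d$ and a bounded Borel function $L$ such that
$$
\limsup_{x'\to x}\frac{\|F(x')-F(x)\|}{\|x'-x\|}\le L(x).
$$
Suppose that, for a continuous $\Phi\ge1$ and numbers $\varrho\in(0,1)$, $\nu\in[0,1]$, $\gamma>\nu$,

\medskip
\noindent{\bf(1)} $L\cdot P\Phi\le\varrho\Phi$;

\smallskip
\noindent{\bf(2)} $P(\Phi^2)\le\varrho\Phi^2+C$ and $P\Phi(x)\le Ce^{-c|x|^\nu}\Phi(x)$;

\smallskip
\noindent{\bf(3)} $\Phi(x)\ge ce^{c|x|^\gamma}$.

\begin{proposition}\label{crit}
Conditions {\bf(1)}--{\bf(3)} imply assertions {\rm(i)--(iii)} of Theorem \ref{upper}, with $\beta=\gamma/(\gamma+1-\nu)$ and $\alpha_*=1/(2-\beta)$.
\end{proposition}

The rest of this section proves the proposition.

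\subsection{Ergodic property}
The chain is Feller, and {\bf(2)} gives $\sup_nP^n(\Phi^2)(x)<\infty$. By {\bf(3)} and the Krylov--Bogolyubov argument, there is an invariant law $\mu$ with $\mu(\Phi^2)<\infty$.

For locally Lipschitz $\psi$, write $|\nabla\psi|(x)=\limsup_{x'\to x}|\psi(x')-\psi(x)|/\|x'-x\|$. Let $\mathcal B$ be the Banach space of such functions with finite norm
$$
\|\psi\|_{\mathcal B}=\sup\frac{|\psi|}\Phi+[\psi],\qquad [\psi]=\sup\frac{|\nabla\psi|}{\Phi}.
$$
By {\bf(3)}, it contains all Lipschitz functions.

\begin{lemma}\label{gap}
For some $\varrho_1<1$, $\|P^n\psi-\mu(\psi)\|_{\mathcal B}\le C\varrho_1^n\|\psi\|_{\mathcal B}$ for all $\psi\in\mathcal B$.
\end{lemma}

\begin{proof}
Put $x_t=x+t(x'-x)$. Integrating the derivative of $t\mapsto\psi(F(x_t)+\xi_1)$ and taking expectations, we get
\begin{equation}\label{grad}
|P\psi(x')-P\psi(x)|\le[\psi]\,\|x'-x\|\int_0^1L(x_t)P\Phi(x_t)\,dt .
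\end{equation}
So $[P\psi]\le\varrho[\psi]$ by {\bf(1)}.

Let $\|\psi\|_0=\inf_{a\in\R}\sup|\psi-a|/\Phi$. Then $|\psi-\psi(0)|\le\|\psi\|_0(\Phi+\Phi(0))$. Fix $\varrho'\in(\sqrt\varrho,1)$. Since $P\Phi\le\sqrt\varrho\,\Phi+C$, there is $R_1$ such that
$$
|P\psi(x)-\psi(0)|\le\varrho'\|\psi\|_0\Phi(x),\qquad |x|>R_1 .
$$
On the ball $|x|\le R_1$ the function $P(\Phi^2)$ is bounded. Hence, for some $R_2$, we have $E_x[(\Phi(X_1)+\Phi(0));|X_1|>R_2]\le\varrho'$ on this ball. Also $|\psi-\psi(0)|\le C[\psi]$ on the ball of radius $R_2$. Therefore
$$
\|P\psi\|_0\le\varrho'\|\psi\|_0+C[\psi].
$$
By iteration, $\|P^n\psi\|_0+[P^n\psi]\le C\varrho_1^n\|\psi\|_{\mathcal B}$. It remains to apply the inequality $|\psi-\mu(\psi)|\le\|\psi\|_0(\Phi+\mu(\Phi))$ to $P^n\psi$.
\end{proof}

In particular, $P^n\psi(x)\to\mu(\psi)$ for every $x$ and every bounded Lipschitz $\psi$, so $\mu$ is unique. This proves (i).

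For centered $G\in\mathcal B$, the Poisson equation $U-PU=G$ has the unique centered solution $U=\sum_{n\ge0}P^nG$ in $\mathcal B$, and $\|U\|_{\mathcal B}\le C\|G\|_{\mathcal B}$. Moreover,
\begin{equation}\label{prod}
|\mu(\psi\psi')|\le\mu(\Phi^2)\|\psi\|_{\mathcal B}\|\psi'\|_{\mathcal B}.
\end{equation}
Thus $B(G)=\mu(G^2)+2\mu(G\,PU)$ is finite and depends continuously on $G$.

\subsection{Laplace transform of truncated sums}
Let $H$ be centered and Lipschitz. For $R\ge1$, let $\pi_R$ be the projection onto the ball $\{|x|\le R\}$ and set
$$
G_R=H\circ\pi_R-\mu(H\circ\pi_R).
$$
These functions are Lipschitz uniformly in $R$, and $G_R\to H$ in $\mathcal B$, coordinatewise, as $R\to\infty$. For a fixed initial point, {\bf(2)} and {\bf(3)} give
\begin{equation}\label{trunc}
\Pr\Big(\max_{i<n}|X_i|>R\Big)\le Cne^{-cR^\gamma},\qquad
|\mu(H\circ\pi_R)|\le Ce^{-cR^\gamma}.
\end{equation}

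\begin{lemma}\label{lap}
Fix $x$ and a scalar $H$. There are $\kappa_0,n_0,C>0$ such that, whenever $R\ge1$, $s>0$, $\kappa:=sR^{1-\nu}\le\kappa_0$ and $n\ge n_0$,
$$
\Big|\log E_x\exp\Big(s\sum_{i=1}^nG_R(X_{i-1})\Big)-\frac{ns^2}2B(G_R)\Big|\le C(1+\kappa ns^2).
$$
\end{lemma}

\begin{proof}
Write $G=G_R$ and note that $s\le\kappa$. Since $|G(x)|\le C\min(1+|x|,R)$, we have $|sG(x)|\le C\kappa(1+|x|^\nu)$. By {\bf(2)} and \eqref{grad},
$$
|P\psi|(x)+|\nabla P\psi|(x)\le C\|\psi\|_{\mathcal B}\,e^{-c|x|^\nu}\Phi(x).
$$
Also $|e^{sG}-1|\le|sG|e^{|sG|}$ and $|\nabla e^{sG}|\le Cse^{|sG|}$. Hence, for small $\kappa$, the operator $\mathsf T\psi=(e^{sG}-1)P\psi$ has norm at most $C\kappa$ on $\mathcal B$. Since $\gamma>\nu$, condition {\bf(3)} gives $(1+|x|)^3e^{|sG(x)|}\le C\Phi(x)$. Consequently
\begin{equation}\label{T1}
\|\mathsf T1-sG\|_{\mathcal B}\le Cs^2,\qquad
\mu(\mathsf T1)=\tfrac12s^2\mu(G^2)+O(s^3).
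\end{equation}

By Lemma \ref{gap}, the perturbation theorem for an isolated simple eigenvalue (\cite[Ch.~IV, \S3]{Kato}, \cite[Ch.~III]{HH}) applies to $P$. It states that, for small $\|\mathsf T\|$, the operator $P+\mathsf T$ has a simple real eigenvalue $r$, with rank one eigenprojection $\Pi$, such that
$$
|r-1|+\|\Pi-1\otimes\mu\|\le C\|\mathsf T\|,\qquad
\|(P+\mathsf T)^n-r^n\Pi\|\le C\varrho_2^n .
$$
Here $C$ and $\varrho_2<1$ do not depend on $\mathsf T$. The expectation in the lemma equals $(P+\mathsf T)^n1(x)$. For small $\kappa_0$ and large $n_0$, its logarithm is therefore $n\log r+O(1)$.

Write the eigenfunction as $1+\phi$, with $\mu(\phi)=0$. The eigenvalue equation splits into
$$
r-1=\mu(\mathsf T1)+\mu(\mathsf T\phi),\qquad
\phi-P\phi=(\mathrm{Id}-1\otimes\mu)(\mathsf T1+\mathsf T\phi)-(r-1)\phi .
$$
The second equation and \eqref{T1} give $\|\phi-sU\|_{\mathcal B}\le C(s^2+\kappa\|\phi\|_{\mathcal B})$, where $U=\sum_{n\ge0}P^nG$. So $\|\phi\|_{\mathcal B}\le Cs$ and $\|\phi-sU\|_{\mathcal B}\le C\kappa s$. By \eqref{prod},
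$$
\mu(\mathsf T\phi)=\mu(\mathsf T1\cdot P\phi)=s^2\mu(G\,PU)+O(\kappa s^2).
$$
The first equation now yields $\log r=\frac12s^2B(G)+O(\kappa s^2)$.
\end{proof}

\subsection{Deviations}
Put $\widetilde S_n=n^{-\alpha}\sum_{i=1}^nG_R(X_{i-1})$.

The inequality $\alpha<\alpha_*$ is equivalent to $(1-\nu)(2\alpha-1)<\gamma(1-\alpha)$. In this case choose $R=n^a$ with
$$
\gamma a>2\alpha-1,\qquad (1-\nu)a<1-\alpha .
$$
Apply Lemma \ref{lap} to $\langle\lambda,H\rangle$ with $s=n^{\alpha-1}$. Then $\kappa\to0$, and
$$
\frac1{n^{2\alpha-1}}\log E_x\exp\big(n^{2\alpha-1}\langle\lambda,\widetilde S_n\rangle\big)\to\frac12\langle\lambda,B(H)\lambda\rangle,\qquad\lambda\in\R^{d'}.
$$
The limit is finite and differentiable, so the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the MDP for $\widetilde S_n$. By \eqref{trunc}, $\widetilde S_n$ and $S^\alpha_n$ are exponentially equivalent at speed $n^{2\alpha-1}$. Hence they obey the same principle \cite[Theorem 4.2.13]{DZ}, and (ii) follows.

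For (iii) it is enough to treat scalar $H$. Take $R=n^{\alpha\beta/\gamma}$ and $s=\kappa R^{\nu-1}=\kappa n^{\alpha(\beta-1)}$, with $\kappa\le\kappa_0$ fixed. Since $\alpha\ge\alpha_*$, we have $ns^2\le\kappa^2n^{\alpha\beta}$. Lemma \ref{lap} for $\pm H$ and Chernoff's inequality give
$$
\Pr(|\widetilde S_n|\ge y/2)\le C\exp\big((-\kappa y/2+C\kappa^2)n^{\alpha\beta}\big).
$$
Choose $\kappa$ small and use \eqref{trunc} with $R^\gamma=n^{\alpha\beta}$. This proves (iii) and Proposition \ref{crit}. \qed

\section{The proof of Theorem \ref{lower}}

Put $\sigma=k\theta/(1-\theta)$. Then $\theta(k+\sigma)=\sigma$ and $\beta=(1+p\sigma)/(k+1+\sigma)$.

\begin{lemma}\label{push}
There are $c,C,T_0>0$ such that, for all integers $T\ge T_0$, all initial points and all $g$ satisfying \eqref{growth},
$$
\Pr\Big(\sum_{t=0}^{T-1}|X_t|\ge cT^{k+1+\sigma}\Big)\ge\exp(-CT^{1+p\sigma}).
$$
\end{lemma}

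\begin{proof}
Choose an eigenvalue $\omega$ with $|\omega|=1$ and a unit vector $\ell\in\mathbb C^d$ such that $(A^*-\omega)^k\ell=0$ and $w=(A^*-\omega)^{k-1}\ell\ne0$. By the binomial formula,
$$
\sum_{j=0}^{J-1}(\bar\omega A^*)^j\ell=\binom Jk\bar\omega^{k-1}w+O(J^{k-1}).
$$
Set $\ell_t=\bar\omega^t\ell$ and $q_s=\sum_{t=s}^{T-1}(A^*)^{t-s}\ell_t$. For large $T$ it follows that
\begin{equation}\label{qs}
|\ell_t|\le1,\qquad \max_s|q_s|\le C'T^k,\qquad \sum_{s=1}^{T-1}|q_s|\ge c'T^{k+1}.
\end{equation}
Replace all $\ell_t,q_s$ by their real parts, or all by their imaginary parts. One of the two choices preserves \eqref{qs}, with $c'$ halved. Changing all signs if necessary, we may also assume that $\langle q_0,X_0\rangle\ge0$.

Solving the recursion \eqref{chain}, we find
$$
\mathcal A:=\sum_{t=0}^{T-1}|X_t|\ge\sum_{t=0}^{T-1}\langle\ell_t,X_t\rangle
=\langle q_0,X_0\rangle+\sum_{s=1}^{T-1}\langle q_s,\xi_s+g(X_{s-1})\rangle .
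$$
So, on the event $\mathcal E=\{\langle q_s,\xi_s\rangle\ge r|q_s|,\ 1\le s<T\}$,
\begin{equation}\label{area}
\mathcal A\ge\sum_{s=1}^{T-1}|q_s|\big(r-m(1+|X_{s-1}|)^\theta\big).
\end{equation}

Let $\theta=0$. The sets $\{e:\Pr(\langle e,\xi_1\rangle>m+1/j)>1/j\}$, $j\ge1$, are open by Fatou's lemma. They increase and cover the unit sphere, so one of them contains it. Take the corresponding $r=m+1/j$. Then $\Pr(\mathcal E)\ge j^{-T}$, and $\mathcal A\ge c'T^{k+1}/j$ on $\mathcal E$.

Let $\theta>0$. Take $r=K'T^\sigma$, where $K'\ge1$ and $c'K'>1+2mC'$. Then $\Pr(\mathcal E)\ge\exp(-KK'^pT^{1+p\sigma})$. Suppose that $\mathcal E$ occurs and $\mathcal A\le T^{k+1+\sigma}$. By concavity,
$$
\sum_{t<T}(1+|X_t|)^\theta\le T(1+\mathcal A/T)^\theta\le2T^{1+\sigma}.
$$
Now \eqref{area} gives $\mathcal A\ge(c'K'-2mC')T^{k+1+\sigma}>T^{k+1+\sigma}$, a contradiction. Hence $\mathcal A>T^{k+1+\sigma}$ on $\mathcal E$.
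\end{proof}

We place this excursion at the end of the time interval, where the feedback has no time to compensate for it. With $c$ from Lemma \ref{push}, let
$$
T=\Big\lceil\big(2(y+y_0)n^\alpha/c\big)^{1/(k+1+\sigma)}\Big\rceil=o(n^\alpha).
$$
Suppose that $S^\alpha_{n-T}\ge-y_0$ and $\sum_{t<T}|X_{n-T+t}|\ge cT^{k+1+\sigma}$. Then, for large $n$,
$$
S_n^\alpha\ge-y_0+2(y+y_0)-|a|Tn^{-\alpha}\ge y .
$$
The Markov property at time $n-T$ and Lemma \ref{push} give
$$
\Pr(S^\alpha_n\ge y)\ge\Pr(S^\alpha_{n-T}\ge-y_0)\exp(-CT^{1+p\sigma}),
$$
which implies \eqref{low}.

Let $\alpha\ge\alpha_*$, that is $\alpha\beta\le2\alpha-1$. If the MDP held, we could take $y_0=1$. Its upper bound and \eqref{low} would give $I_B(y)\le C(1+y)^\beta$ for all $y>0$. This is impossible, since $I_B(y)=y^2/(2B)$ if $B>0$ and $I_B(y)=\infty$ if $B=0$.

Let $\alpha>\alpha_*$. Exponential tightness would provide a suitable $y_0$. Then \eqref{low} would give $n^{1-2\alpha}\log\Pr(S_n^\alpha\ge y)\to0$ for every $y>0$, which contradicts exponential tightness. \qed

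\section{The proof of Theorem \ref{upper}}

We construct $g$ and check the conditions of Section \ref{scen} for $F(x)=Ax+g(x)$.

\subsection{The choice of feedback}
By the real Jordan decomposition, $\R^d$ is isomorphic to the product of a space $E_0$ and $J\ge1$ blocks $\K^l$, where $l\le k$ and $\K=\R$ or $\mathbb C$ depend on the block. On $E_0$, the matrix $A$ has norm at most $\varrho_0<1$ for a suitable norm $\|\cdot\|$. On a block it acts as $\omega(I+N)$, where $|\omega|=1$ and $N(x_1,\dots,x_l)=(x_2,\dots,x_l,0)$.

For each block take $u,f,V,D,r$ and the norm $\|\cdot\|$ from Theorem \ref{ode} in the Appendix, with a common constant $c_1$. Given $b,h\in(0,1)$, rescale the coordinates of the block by
$$
z_j=b^{-1}h^{l+1-j}x_j,\qquad 1\le j\le l .
$$
Define the component of $g$ in this block as $\omega b\,u(z)e_l$, where $e_l$ is the last basis vector. The component of $g$ in $E_0$ is zero.

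Then $g$ is Lipschitz and $|g(x)|\le Cb(1+Ch|x|/b)^\theta$. Fix $b$ with $Cb\le m$, so that \eqref{growth} holds for all small $h$. Until $h$ is fixed, constants do not depend on it.

In the new coordinates, one step of the chain in a block is
\begin{equation}\label{step}
z\mapsto\omega\big(z+hf(z)+h\eta\big).
\end{equation}
Here $\eta$ is a linear image of $\xi_1$, with $E\eta=0$ and $|\eta|\le C|\xi_1|$.

\begin{lemma}\label{drift}
There are $\eps_0,h_0,C>0$ such that, for $0<\eps\le\eps_0$, $h\le h_0$ and all $z$,
$$
E\exp\Big(\frac\eps h\big[V(z+hf(z)+h\eta)-V(z)\big]\Big)\le\exp\Big(-\frac\eps2D(z)+C\eps h\Big).
$$
\end{lemma}

\begin{proof}
Write $r=r(z)$, $D=D(z)$ and $\Delta=\Delta(z,\eta)$, as in Theorem \ref{ode}(c). We must show that $Ee^{\eps\Delta}\le e^{\eps D/2+C\eps h}$. By \eqref{D1} and Young's inequality, for small $h$,
$$
|\Delta|\le\tfrac14c_1r^p+C_1|\xi_1|^p .
$$
For small $\eps$, Jensen's inequality gives $E\exp(\eps C_1|\xi_1|^p)\le e^{C_2\eps}$.

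If $r^p>\max(1,4C_2/c_1)$, then $\|z\|>1$, and $Ee^{\eps\Delta}\le e^{\eps c_1r^p/2}\le e^{\eps D/2}$.

For the remaining $z$, $r$ is bounded. Hence $|\Delta|\le C(1+|\xi_1|^p)$, and $|\nabla V(z)|^2\le CD$ by Theorem \ref{ode}(b). Using $e^t\le1+t+t^2e^{|t|}$, \eqref{D2} and $E\eta=0$, we obtain for small $\eps$
$$
Ee^{\eps\Delta}\le1+C\eps h+C\eps^2\big(|\nabla V(z)|^2+h^2\big)\le1+C\eps h+\eps D/2. \qedhere
$$
\end{proof}

Let $x^0$ be the component of $x$ in $E_0$, and $z^1,\dots,z^J$ its rescaled block components. Put
\begin{gather*}
\|x\|=\|x^0\|+\sum_i\|z^i\|,\qquad
\mathcal V(x)=h\|x^0\|^p+\frac1h\sum_iV_i(z^i),\\
\mathcal D(x)=h(1-\varrho_0)\|x^0\|^p+\sum_iD_i(z^i).
\end{gather*}
By convexity, $\|Ax^0+\xi_1^0\|^p\le\varrho_0\|x^0\|^p+C|\xi_1|^p$. The factor $\omega$ in \eqref{step} does not change $V$. So Lemma \ref{drift} and H\"older's inequality with $J+1$ factors give $\eps_1,C_3>0$ such that
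\begin{equation}\label{main}
Pe^{\eps\mathcal V}\le\exp\big(\eps\mathcal V-\tfrac12\eps\mathcal D+C_3\eps h\big),\qquad 0<\eps\le\eps_1,\quad h\le h_0 .
\end{equation}
Fix $\eps$ with $2\eps\le\eps_1$ and $C_3\eps\le\frac18$, and set $\Phi=e^{\eps\mathcal V}$.

\subsection{The verification of (1)}
On the open set $O=\{x:\max_i\|z^i\|<1\}$ the map $F$ is linear. By Theorem \ref{ode}(a), for small $h$ we can take $L=e^{-h/4}$ there. Since each $f$ is Lipschitz, we can take $L=e^{C_4h}$ outside $O$.

Now fix $h$, small enough for all the preceding statements and such that
\begin{equation}\label{h}
(C_4+\tfrac14)h\le\tfrac12\eps c_1 .
\end{equation}
We have $\mathcal D\ge0$ on $O$ and $\mathcal D\ge c_1$ outside $O$. In both cases \eqref{main} gives $L\cdot P\Phi\le e^{-h/8}\Phi$.

\subsection{The verification of (2) and (3)}
Outside a compact set, $\mathcal D\ge c_1$. There, \eqref{main} with $2\eps$ and \eqref{h} give $P(\Phi^2)\le e^{-h/4}\Phi^2$. On the compact set, $P(\Phi^2)$ is bounded by \eqref{main}. This is the first part of {\bf(2)}.

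Take $\nu,\gamma$ from \eqref{exps}, and note that $\nu<\gamma\le p$. Since every block has size $l\le k$, Theorem \ref{ode}(b) gives
$$
\mathcal D(x)\ge c|x|^\nu-C,\qquad \mathcal V(x)\ge c|x|^\gamma-C .
$$
The first bound and \eqref{main} give the second part of {\bf(2)}. The second bound gives {\bf(3)}. Proposition \ref{crit} completes the proof. \qed

\section{Examples}

\subsection{The exotic example}
Let $X_n=X_{n-1}-m\sign X_{n-1}+\xi_n$ with standard Gaussian noise and large $m$. By \cite{DJL}, the summand $\sign x$ obeys the MDP for every $\alpha\in(\frac12,1)$. Theorem \ref{lower}, with $k=1$ and $\theta=0$, shows that $|x|-a$ does not obey it for any $\alpha\ge\frac23$. No other bounded restoring term does better.

\subsection{Almost contracting chains}
Fix $\alpha\in(\frac12,1)$ and choose $k$ with $(k+1)/(2k+1)\le\alpha$. Take $A=I+N$ on $\R^k$, standard Gaussian noise and $\theta=0$. The map $F$ constructed above has Lipschitz constant at most $e^{C_4h}$ in the norm $\|\cdot\|$, and $h$ may be arbitrarily small. The chain is exponentially ergodic and $\mu$ has all moments, yet the MDP at this $\alpha$ fails for a centered Lipschitz summand.

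Thus there is no $\alpha$ for which, in all dimensions, contraction can be replaced by exponential ergodicity together with a Lipschitz constant close to one in some norm.

\subsection{Gaussian and Laplace noise}
Centered nondegenerate Gaussian noise satisfies Assumptions \ref{aL} and \ref{aU} with $p=2$. Noise with independent symmetric Laplace coordinates satisfies them with $p=1$. The thresholds are, respectively,
$$
\frac{k+1-\theta}{(2k+1)(1-\theta)}\quad(0\le\theta\le\tfrac12),
\qquad
\frac{k+1-\theta}{2k+1-(k+1)\theta}\quad(0\le\theta<1).
$$
The first reaches one at $\theta=\frac12$, whatever $k$ is. The second is always less than one.

\appendix
\section{A Lyapunov function for one Jordan block}

Let $\K=\R$ or $\mathbb C$. We regard $\K^l$ as a real space with the scalar product $\langle z,z'\rangle=\operatorname{Re}\sum_j\bar z_jz_j'$.

\begin{theorem}\label{ode}
Let $l\ge1$, $p\ge1$ and $0\le\theta<1$. On $\K^l$ there exist a Lipschitz $\K$-valued function $u$, a smooth function $V\ge0$, a function $r\ge1$ and a norm $\|\cdot\|$ with the following properties. Both $V$ and the norm are invariant under multiplication by scalars of modulus one. With
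$$
f(z)=Nz+u(z)e_l,\qquad D=-\langle\nabla V,f\rangle,
$$
we have:

{\rm(a)} $|u(z)|\le C(1+|z|)^\theta$. For $\|z\|\le1$, $f(z)=Mz$, where the matrix $M$ satisfies $\|I+hM\|\le e^{-h/4}$ for all small $h>0$.

{\rm(b)} $|\nabla V|\le CD$ and $|\nabla V|\le Cr^{p-1}$. If $\|z\|\le1$, then $r(z)=1$. If $\|z\|\ge1$, then, with a constant $c_1>0$,
$$
D(z)\ge c_1r(z)^p\ge c|z|^{p\theta},\qquad V(z)\ge c|z|^{p\theta+(1-\theta)/l}.
$$

{\rm(c)} Put $\Delta(z,v)=h^{-1}[V(z+hf(z)+hv)-V(z)]+D(z)$. For all small $h>0$ and all $z,v$, with $r=r(z)$,
\begin{align}
|\Delta(z,v)|&\le Chr^p+C(r+|v|)^{p-1}|v|,\label{D1}\\
|\Delta(z,v)-\langle\nabla V(z),v\rangle|&\le Ch(r+|v|)^{p+1}.\label{D2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: Korobov's function.} Put
$$
\sigma=\frac{l\theta}{1-\theta},\qquad w_j=l+1-j+\sigma,\qquad
\Gamma=\diag(w_j),\qquad \Lambda_t=\diag(t^{w_j}).
$$
Then $w_j\ge1+\sigma$ and $\theta w_1=\sigma$. A function $\psi$ has \emph{degree} $a$ if $\psi(\Lambda_tz)=t^a\psi(z)$.

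The vector $y(s)=e^{-sN}e_l$ has entries $(-s)^{l-j}/(l-j)!$. So the real matrix $W=\int_0^\infty e^{-s}y(s)y(s)^*ds$ is positive definite. We have $y'=-Ny$ and $\Gamma y=(1+\sigma)y+sy'$. Integration by parts gives
$$
NW+WN^*=e_le_l^*-W,\qquad
\Gamma W+W\Gamma=\int_0^\infty(1+2\sigma+s)e^{-s}yy^*ds>0 .
$$
Set $Q=W^{-1}$, $\|z\|^2=\langle z,Qz\rangle$ and $M=N-\frac12e_le_l^*Q$. Then
\begin{equation}\label{QM}
QM+M^*Q=-Q,\qquad Q\Gamma+\Gamma Q>0 .
\end{equation}
The first relation gives $\|I+hM\|^2\le1-h+Ch^2$, which implies the norm bound in (a).

By the second relation, $t\mapsto\|\Lambda_tz\|$ has a positive derivative for $z\ne0$. So there is a unique $\tau=\tau(z)>0$ such that $\zeta=\Lambda_\tau^{-1}z$ lies on $\Sigma=\{\|z\|=1\}$. Put $\tau(0)=0$. The function $\tau$ has degree one and is smooth off the origin, and $\tau\le1$ exactly when $\|z\|\le1$.

For $\chi\in[0,1]$ and $z\neq0$, define
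$$
f_\chi(z)=Nz-\tfrac12\chi\,\tau^\sigma(Q\zeta)_l\,e_l .
$$
Let $Y_\chi$ denote differentiation along the vector field $\tau f_\chi$. Since $f_\chi(\Lambda_tz)=t^{-1}\Lambda_tf_\chi(z)$, the operator $Y_\chi$ maps $\log\tau$, and every smooth function of degree zero, to a function of degree zero. On $\Sigma$ we have $\nabla\tau=Qz/\langle Qz,\Gamma z\rangle$ and $f_1(z)=Mz$. By \eqref{QM} and compactness, there are $c_0,C_0>0$ with
\begin{equation}\label{Y}
Y_1\log\tau\le-3c_0,\qquad |Y_\chi\log\tau|\le C_0\quad(0\le\chi\le1).
\end{equation}

\emph{Step 2: a correction.} The feedback in $f_1$ can have size $\tau^\sigma$. For $\theta>0$ this may be much larger than $|z|^\theta$ where $\zeta_1$ is small, so we shall switch it off there. To prepare for this, we claim that for every $a>0$ there is a smooth $\psi$ of degree zero, invariant under scalars of modulus one, such that for all $\chi\in[0,1]$
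\begin{equation}\label{psi}
|\psi|<a,\qquad Y_\chi\psi<c_0,\qquad
Y_\chi\psi<-C_0-c_0\ \text{ where }\zeta_1=0 .
\end{equation}

For $\epsilon>0$ and $v\in\K$, let $\Theta(v)=v(1+|v|^2/\epsilon^2)^{-1/2}$. This is the gradient of a convex function, so $\Theta'\ge0$. Also $\Theta'(0)=I$, $|\Theta(v)|\le\epsilon$ and $|\Theta'(v)v|\le\epsilon$. For $j<l$, put $\psi_j=-\langle\Theta(\zeta_j),\zeta_{j+1}\rangle$. We have
$$
Y_\chi\zeta_j=\zeta_{j+1}-w_j(Y_\chi\log\tau)\zeta_j,
$$
and $Y_\chi\zeta_{j+1}$ is bounded. Therefore, with $C$ independent of $\epsilon$,
\begin{equation}\label{psij}
|\psi_j|\le C\epsilon,\qquad Y_\chi\psi_j\le C\epsilon,\qquad
Y_\chi\psi_j=-|\zeta_{j+1}|^2\ \text{ where }\zeta_j=0 .
\end{equation}

Let $Z_j=\{z\in\Sigma:z_1=\dots=z_j=0\}$. By downward induction on $j$, we construct $\psi$ satisfying the first two inequalities of \eqref{psi} on $\Sigma$ and the third on $Z_j$. Since $Z_l$ is empty, $\psi=0$ works for $j=l$.

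Suppose that $\psi$ works for $j+1$. The pairs $(z,\chi)\in Z_j\times[0,1]$ at which the third inequality fails form a compact set on which $z_{j+1}\ne0$. Choose $K_j>0$ with $K_j|z_{j+1}|^2>C_0+2c_0$ on this set. By \eqref{psij}, the function $\psi+K_j\psi_j$ satisfies the third inequality on $Z_j$ for every $\epsilon$. It satisfies the first two when $\epsilon$ is small. The case $j=1$ is the claim.

By compactness, the third inequality of \eqref{psi} remains true where $|\zeta_1|\le2\kappa$, for some $\kappa>0$.

\emph{Step 3: the functions $u$ and $V$.} Fix a smooth nondecreasing $\varphi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Apply Step 2 with $a=1/(6\max\varphi')$, so that $|\tau\varphi'(\tau)\psi|\le\frac13$. Put
$$
\widetilde\tau=\tau e^{\varphi(\tau)\psi},\qquad
\chi(z)=1-\varphi(\tau/2)\big(1-\varphi(|\zeta_1|/\kappa)\big).
$$
The function $\widetilde\tau$ is comparable to $\tau$ and equals $\tau$ where $\tau\le1$. It increases along the curves $t\mapsto\Lambda_tz$, so $\widetilde\tau\ge1$ where $\tau\ge1$.

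Define $f(z)=Mz$ for $\tau\le1$ and $f(z)=f_{\chi(z)}(z)$ for $\tau\ge1$. The two formulas agree on $\Sigma$, and $f$ has the form $Nz+u(z)e_l$. Write $\partial_j$ for a derivative in the real or imaginary part of $z_j$. The function $u$ is smooth up to $\Sigma$ on each side. For $\tau\ge4$, $\partial_ju$ has degree $\sigma-w_j<0$. So $u$ is Lipschitz.

If $\tau\ge4$ and $u(z)\ne0$, then $|z_1|\ge\kappa\tau^{w_1}$. Hence $|u(z)|\le C\tau^\sigma\le C|z_1|^\theta$, and (a) is proved.

For $\tau\ge1$, with $\chi=\chi(z)$,
$$
\tau\langle\nabla\log\widetilde\tau,f\rangle
=\big(1+\tau\varphi'(\tau)\psi\big)Y_\chi\log\tau+\varphi(\tau)Y_\chi\psi\le-c_0 .
$$
Indeed, if $\chi(z)=1$, then \eqref{Y} and \eqref{psi} bound the two terms by $-2c_0$ and $c_0$. If $\chi(z)<1$, then $\tau>2$ and $|\zeta_1|<2\kappa$, and the bounds are $C_0$ and $-C_0-c_0$. By continuity, $\langle\nabla\widetilde\tau,f\rangle\le-c$ on $\{\tau\ge t_0\}$ for some $t_0\in(0,1)$.

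Take a smooth nondecreasing $\Psi$ with $\Psi=0$ on $[0,t_0]$ and $\Psi(t)=t^{1+p\sigma}$ for $t\ge1$. Set
$$
V=\Psi(\widetilde\tau),\qquad \bar\tau=\max(1,\tau),\qquad r=\bar\tau^\sigma .
$$
Then $D\ge c\Psi'(\widetilde\tau)$. The gradient of $\widetilde\tau$ is bounded on $\{\tau\ge t_0\}$, because $\partial_j\widetilde\tau$ has degree $1-w_j\le0$ for $\tau\ge2$. Hence $|\nabla V|\le CD$.

For $\tau\ge1$ we have $D\ge c_1\tau^{p\sigma}$, $V\ge c\tau^{1+p\sigma}$ and $|z|\le C\tau^{w_1}$, where $w_1=l/(1-\theta)$. These give the lower bounds in (b). Homogeneity for $\tau\ge4$ also gives, on the whole space,
\begin{equation}\label{der}
|\partial_jV|\le C\bar\tau^{1+p\sigma-w_j},\qquad
|\partial_i\partial_jV|\le C\bar\tau^{1+p\sigma-w_i-w_j},\qquad
|f_j|\le C\bar\tau^{w_j-1}.
\end{equation}
Here $f_j$ is the $j$th coordinate of $f$. In particular, all first and second derivatives of $V$ are bounded by $Cr^{p-1}$. This completes (b).

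\emph{Step 4: one step of the recursion.} By homogeneity,
\begin{equation}\label{gauge}
c\,\bar\tau(z)\le1+\max_j|z_j|^{1/w_j}\le C\bar\tau(z).
\end{equation}
Put $z'=z+hf(z)$. By \eqref{der} and \eqref{gauge}, for small $h$ the function $\bar\tau$ is comparable to $\bar\tau(z)$ on the segment $[z,z']$. Taylor's formula and \eqref{der} give
$$
|V(z')-V(z)+hD(z)|\le Ch^2r^p,\qquad |\nabla V(z')-\nabla V(z)|\le Chr^p .
$$
Since $\sigma/w_j\le1$, \eqref{gauge} shows that $\bar\tau^\sigma\le C(r+|v|)$ on the segment $[z',z'+hv]$. On this segment the first and second derivatives of $V$ are therefore at most $C(r+|v|)^{p-1}$. Estimating $V(z'+hv)-V(z')$ by the mean value theorem gives \eqref{D1}. Estimating it by Taylor's formula gives \eqref{D2}.
\end{proof}

\end{document}
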